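\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{A Short Proof of the Rate Region for\\ Imperfect Secrecy in Wiretap Channel II}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender encodes a uniform message with a private uniform key and transmits it over parallel noiseless channels. The receiver must decode without error, and each set in an arbitrary collection of wiretap sets must leave a prescribed equivocation. Cheng, Yeung and Shum determined the asymptotic rate region of this system. We give a short proof of their theorem. The encoder forms the integer whose quotient and remainder, on division by the number of keys, are the message and the key. It then sends the residues of this integer modulo pairwise coprime numbers, one on each channel. A single count bounds the equivocation of every set of channels. The argument treats real rates and every alphabet size $q\ge2$ directly, and it uses no finite fields, rank computations or random coding. The converse is the original chain-rule argument in condensed form.
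\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} amount of randomness needed to hide a message has been studied since Shannon \cite{Shannon}. In secret sharing \cite{Blakley,Shamir} and in the \textit{wiretap channel II} of Ozarow and Wyner \cite{OW}, the receiver has no key. Its only advantage is that it sees all the transmitted symbols, while the wiretapper sees some of them. Cai and Yeung \cite{CY} carried this model over to networks, and Xu and Chen \cite{XC} considered routing networks with a separate equivocation requirement on each link.

Cheng, Yeung and Shum \cite{CYS} allowed parallel channels of unequal capacities, arbitrary wiretap sets, and a separate equivocation requirement for each set. They found the exact region of message rates, key rates and equivocation rates. Most of their proof is devoted to achievability. It passes through a subregion, expresses the leakage as a difference of ranks, and builds an encoding matrix row by row with a subspace avoidance lemma. The construction is written for rational rates and for a field with more elements than there are wiretap sets. We know of no other published proof of the full theorem.

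In this work, the whole construction is replaced by the formula
\[
Y_i=(bM+K)\bmod p_i ,
\]
where $M$ is the message, $K\in\{0,\dots,b-1\}$ is the key, and the $p_i$ are pairwise coprime. The analysis rests on one observation: once the message is known, the wiretapped symbols confine the key to a single residue class. The resulting proof covers all real rates and all alphabet sizes $q\ge2$, with zero decoding error.

\textit{Residues as shares} are an old idea, due to Asmuth and Bloom \cite{AB} and Mignotte \cite{Mignotte}. The secrecy of such schemes was analyzed by Goldreich, Ron and Sudan \cite{GRS} and by Quisquater, Preneel and Vandewalle \cite{QPV}. The closest construction to ours is the weighted ramp scheme of Garg \textit{et al.} \cite{Garg}, in which the length of each modulus is proportional to the weight of a participant. Our encoder is a variant of these schemes. The contribution here is to show that it attains the entire region of \cite{CYS}, by an argument of a few lines. The choice of auxiliary rates in our converse is taken from \cite{CYS}.

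Section~\ref{sec:model} describes the model and the two relevant coding methods, and Section~\ref{sec:region} states the theorem. Section~\ref{sec:proof} contains the complete proof. Sections~\ref{sec:sub} and~\ref{sec:stoch} deduce the companion results on key recovery and stochastic encoding.

\section{Problem Formulation and Related Results}\label{sec:model}

\subsection{Problem Formulation}

The system has the following components.
\begin{itemize}
\item There are $h$ noiseless channels $\E=\{e_1,\dots,e_h\}$. In one use, $e_i$ carries $C_i$ symbols from an alphabet $\mathcal F$ of size $q\ge2$, where $C_i$ is a nonnegative integer. All logarithms and entropies are to base $q$.
\item The message $M$ and the key $K$ are independent and uniform on finite sets $\mathcal M$ and $\mathcal K$. The receiver is not given $K$.
\item The wiretap sets $I_1,\dots,I_d\subseteq\E$ are arbitrary. The wiretapper knows the code and observes the channels in one of these sets.
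\end{itemize}

\begin{definition}
A code of length $n$ is a map $f:\mathcal M\times\mathcal K\to\prod_{i=1}^h\mathcal F^{nC_i}$ such that $f(m,k)$ determines $m$.
\end{definition}

We write $Y=(Y_1,\dots,Y_h)=f(M,K)$. For $I\subseteq\E$, let $Y_I=(Y_i:e_i\in I)$ and $\bar I=\E\setminus I$.

\begin{definition}\label{def:ach}
A tuple $(R_M,R_K,R_1,\dots,R_d)$ of nonnegative real numbers is achievable if there are codes of lengths $n=1,2,\dots$ for which
\[
\frac{\log|\mathcal M|}{n}\to R_M,\qquad
\frac{\log|\mathcal K|}{n}\to R_K,\qquad
\liminf_{n\to\infty}\frac{H(M|Y_{I_j})}{n}\ge R_j\quad(1\le j\le d).
\]
The set of achievable tuples is denoted by $\mathcal R$.
\end{definition}

This is the block-coding definition of \cite[Definition~2]{CYS}. A tuple attained by a single code is included, by independent repetition of that code.

\subsection{Related Results}

The following two methods are recalled for comparison. The proof does not rely on either.

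\subsubsection{Coset coding}
The message selects a coset of a linear code, and the key selects a word in that coset \cite{OW,ESS}. With a maximum distance separable (MDS) code, the equivocation depends only on the number of symbols observed. This offers a natural way to shorten the proof in \cite{CYS}. One must still supply MDS codes over a large enough field, compute the equivocation from their rank properties, split each channel into subchannels carrying one field element each, and represent these elements over $\mathcal F$. With residues, a channel of any rate needs just one modulus.

\subsubsection{Residue secret sharing}
In \cite{AB,Garg}, a secret $s$ with $0\le s<p_0$ is lifted to $s+up_0$ with $u$ random. The shares are the residues of this number modulo integers that are coprime to each other and to $p_0$. We place the message in the quotient instead of the remainder. The key then ranges over consecutive integers, and the numbers of messages and keys need not be coprime to anything.

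\section{The Rate Region}\label{sec:region}

For real numbers $r_1,\dots,r_h$, put $r(I)=\sum_{e_i\in I}r_i$ and $r=r(\E)$.

\begin{theorem}[Cheng, Yeung and Shum {\cite[Theorem~5]{CYS}}]\label{thm:main}
A nonnegative tuple $(R_M,R_K,R_1,\dots,R_d)$ belongs to $\mathcal R$ if and only if there are real numbers $r_1,\dots,r_h$ with
\begin{align}
0\le r_i&\le C_i, && 1\le i\le h,\label{c1}\\
R_M&\le r,\label{c2}\\
r&\le R_M+R_K,\label{c3}\\
R_j&\le\min\{R_M,\ r(\bar I_j)\}, && 1\le j\le d.\label{c4}
\end{align}
\end{theorem}

\section{Proof of the Rate Region}\label{sec:proof}

\subsection{Converse}

For a code of length $n$, set $r_i^{(n)}=H(Y_i|Y_1,\dots,Y_{i-1})/n\in[0,C_i]$. These numbers sum to $H(Y)/n$. Since $Y$ determines $M$ and is determined by $(M,K)$,
\begin{equation}\label{v1}
\log|\mathcal M|\ \le\ n\sum_{i=1}^h r_i^{(n)}\ \le\ \log|\mathcal M|+\log|\mathcal K|.
\end{equation}
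For every $I\subseteq\E$, we have $H(M|Y_I)\le\log|\mathcal M|$ and
\begin{equation}\label{v2}
H(M|Y_I)\le H(Y|Y_I)=\sum_{e_i\in\bar I}H(Y_i|Y_1,\dots,Y_{i-1},Y_I)\le n\sum_{e_i\in\bar I}r_i^{(n)}.
\end{equation}
Given codes as in Definition~\ref{def:ach}, divide by $n$ and pass to a subsequence along which each of the bounded sequences $r_i^{(n)}$ converges. The limits $r_i$ satisfy \eqref{c1}--\eqref{c4}.

\subsection{Achievability}

\begin{lemma}\label{lem}
Let $p_1,\dots,p_h$ be pairwise coprime positive integers, and write $p_I=\prod_{e_i\in I}p_i$. Let $a,b$ be positive integers with $ab\le p_\E$. Let $M$ and $K$ be independent and uniform on $\{0,\dots,a-1\}$ and $\{0,\dots,b-1\}$, and put
\[
Y_i=(bM+K)\bmod p_i,\qquad 1\le i\le h.
\]
Then $Y$ determines $(M,K)$, and for every $I\subseteq\E$,
\begin{equation}\label{key}
H(M|Y_I)\ \ge\ \log\frac{ab}{b+p_I}.
\end{equation}
\end{lemma}

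\begin{proof}
By coprimality, $Y_I$ determines $bM+K$ modulo $p_I$. As $0\le bM+K<ab\le p_\E$, the full vector $Y$ determines $bM+K$, and hence its quotient $M$ and remainder $K$ on division by $b$.

Now $Y_I$ takes at most $p_I$ values. Given $M$ and $Y_I$, the key lies in one residue class modulo $p_I$, so it takes at most $1+b/p_I$ values. By the chain rule,
\begin{align*}
\log ab=H(M,K)&=H(Y_I)+H(M|Y_I)+H(K|M,Y_I)\\
&\le\log p_I+H(M|Y_I)+\log(1+b/p_I),
\end{align*}
which is \eqref{key}.
\end{proof}

Suppose that \eqref{c1}--\eqref{c4} hold. By \eqref{c2}, we can write $R_M=\theta r$ with $0\le\theta\le1$. For each length $n$, let $p_i$ be the largest power of the $i$th prime that does not exceed $q^{nr_i}$ (possibly $p_i=1$), and let
\[
a=\lfloor p_\E^{\,\theta}\rfloor,\qquad b=\lfloor p_\E^{\,1-\theta}\rfloor .
\]
Then $ab\le p_\E$, so Lemma~\ref{lem} applies. Also $p_i\le q^{nC_i}$ by \eqref{c1}, so $Y_i$ can be sent on $e_i$.

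Rounding down to a power of the $i$th prime loses at most a factor of that prime, and each floor loses at most a factor of $2$. Therefore
\[
\log p_I=nr(I)+O(1),\qquad \log a=nR_M+O(1),\qquad \log b=n(r-R_M)+O(1),
\]
with constants independent of $n$. Since $b+p_I\le2\max\{b,p_I\}$, inequality \eqref{key} gives
\[
H(M|Y_I)\ \ge\ \min\Big\{\log a,\ \log\frac{ab}{p_I}\Big\}-\log2\ =\ n\min\{R_M,\ r(\bar I)\}+O(1).
\]
By \eqref{c4}, every equivocation requirement is met.

The message rate tends to $R_M$ and the key rate to $r-R_M$. To make the key rate tend to $R_K$, append to the key an independent uniform component that the encoder ignores, with $\lfloor q^{n(R_M+R_K-r)}\rfloor$ values. This number is at least $1$ by \eqref{c3}. Theorem~\ref{thm:main} is proved.\hfill$\square$

\section{A Subregion: Recovering the Key}\label{sec:sub}

Let $\mathcal R'$ consist of the tuples achievable by codes in which $Y$ determines both $M$ and $K$. In \cite{CYS}, this region is a step toward Theorem~\ref{thm:main}. Here it is a consequence of the proof.

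\begin{corollary}[{\cite[Corollaries~1 and~2]{CYS}}]
The region $\mathcal R'$ is described by \eqref{c1}--\eqref{c4} with equality in \eqref{c3}. In particular, a tuple in $\mathcal R$ whose key rate is least possible for its $R_M,R_1,\dots,R_d$ belongs to $\mathcal R'$.
\end{corollary}

\begin{proof}
If $Y$ determines $(M,K)$, the second inequality in \eqref{v1} is an equality, and so is \eqref{c3} in the limit. Conversely, if \eqref{c3} is an equality, the appended component of the key is constant, and Lemma~\ref{lem} recovers the whole key. Finally, if \eqref{c3} is strict, then $R_K$ can be lowered to $r-R_M$ within $\mathcal R$.
\end{proof}

The integer code may fall short of the target equivocation by $O(1)$ per block, which does not affect the region. The code in \cite{CYS}, where it is defined, is linear and has no such loss. The count in Lemma~\ref{lem} also gives these two properties when integers are replaced by polynomials. Polynomial moduli are known in secret sharing; see \cite{GM,Matulis}. The next statement is not needed for Theorem~\ref{thm:main}.

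\begin{proposition}
Let $q$ be any prime power, and let $R_M\ge0$ and $r_1,\dots,r_h$ be rational numbers satisfying \eqref{c1} and \eqref{c2}. For some $n$, there is an $\mathbb F_q$-linear code of length $n$ with $H(M)=nR_M$ and $H(K)=n(r-R_M)$, in which $Y$ determines $(M,K)$ and $H(M|Y_I)\ge n\min\{R_M,r(\bar I)\}$ for all $I\subseteq\E$.
\end{proposition}

\begin{proof}
Take distinct monic irreducible polynomials $\pi_1,\dots,\pi_h\in\mathbb F_q[x]$. Choose $n$ so that $nR_M$ and all $nr_i/\deg\pi_i$ are integers, and let $p_i$ be the power of $\pi_i$ of degree $nr_i$. Put $k=n(r-R_M)$. Let $M$ and $K$ be independent uniform polynomials of degrees less than $nR_M$ and $k$, respectively, and send the $nr_i$ coefficients of $Y_i=(x^kM+K)\bmod p_i$ on $e_i$.

This map is linear. It is injective because the $p_i$ are pairwise coprime and $\deg(x^kM+K)<nr=\deg p_\E$. The vector $Y_I$ takes at most $q^{nr(I)}$ values. Given $M$ and $Y_I$, the key lies in one class modulo $p_I$, so it takes at most $q^{\max\{0,\,k-nr(I)\}}$ values. The chain rule of Lemma~\ref{lem} now yields
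\[
H(M|Y_I)\ge nr-\max\{k,\ nr(I)\}=n\min\{R_M,\ r(\bar I)\}.\qedhere
\]
\end{proof}

\section{Stochastic Encoder}\label{sec:stoch}

Suppose now that $Y$ may be drawn from any conditional distribution given $(M,K)$, provided that it still determines $M$. The randomness used by the sender is no longer counted.

\begin{corollary}[{\cite[Section~VI]{CYS}}]
A nonnegative tuple $(R_M,R_1,\dots,R_d)$ is achievable with stochastic encoders if and only if some $r_1,\dots,r_h$ satisfy \eqref{c1}, \eqref{c2} and \eqref{c4}. Every such tuple is achievable with deterministic encoders and a suitable key rate.
\end{corollary}

\begin{proof}
The converse used the fact that $(M,K)$ determines $Y$ only for the second inequality in \eqref{v1}, which gives \eqref{c3}. The other conditions therefore remain necessary. If they hold, apply Theorem~\ref{thm:main} with $R_K=r-R_M$.
\end{proof}

\section{Conclusion}

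We have reproved the rate region of Cheng, Yeung and Shum for parallel noiseless channels. Beyond basic properties of entropy, achievability needs only division with remainder and the existence of $h$ distinct primes. Once the rates $R_M$ and $r_i$ are fixed, the code makes no reference to the wiretap sets, and one inequality bounds the equivocation of all of them.

\end{document}
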